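\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\ra}{\rightarrow}
\newcommand{\Int}{{\cap}}
\newcommand{\Union}{{\uplus}}
\newcommand{\langd}{\mathcal{L}^{\cap}}
\newcommand{\langcd}{\mathcal{L}^{\cap\uplus}}
\newcommand{\axd}{\mathbf{L}^{\cap}}
\newcommand{\axcd}{\mathbf{L}^{\cap\uplus}}
\newcommand{\types}{\mathcal{I}}
\newcommand{\MCS}{\mathrm{MCS}}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\card}{\mathsf{card}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\frel}{\blacktriangleright}
\newcommand{\step}{\rightsquigarrow}

\begin{document}
\title{One construction for the completeness of twelve modal logics with intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One construction for twelve modal logics with intersection}
\institute{}
\maketitle

\begin{abstract}
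Intersection modalities, familiar as distributed knowledge operators, are
not interpreted correctly by the usual canonical model. The common remedy
is a treelike model, whose relations are defined and analysed anew for each
class of frames. In this way W\'ang and {\AA}gotnes proved strong
completeness for K, D, T, B, S4 and S5 with finite intersections of
countably many relations, and weak completeness for their extensions with
the transitive closure of finite unions. We prove both theorems by a single
construction without trees. Every group of agents chooses a speaker by
adding up votes, and the speaker holds the current world. Accessibility is
defined coordinate by coordinate, so reflexivity, symmetry and transitivity
are inherited, and neither truth lemma distinguishes between the logics.
The proof also gives the finite model property for all twelve logics.
\end{abstract}

\section{Introduction}

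Modalities for the intersection of accessibility relations express
distributed knowledge in epistemic logic \cite{FHMV1995}, and have close
relatives in dynamic and description logics. Their axioms are simple, but a
completeness proof has an obstacle to overcome. The canonical model
supplies a relation $\rhd_I$ for each group $I$ of agents, and $\rhd_I$ may
be strictly smaller than $\bigcap_{i\in I}\rhd_{\{i\}}$. One has to pass to
a model with true intersections while keeping the frame conditions.

The classical solution is to unravel the canonical model
\cite{FHV1992,WA2013}, and it remains in use \cite{MLS2026}. W\'ang and
{\AA}gotnes \cite{WA2020} shortened it by taking paths of maximal
consistent sets as states from the outset. They obtained strong
completeness for K, D, T, B, S4 and S5 with intersection, and weak
completeness once the transitive closure of union is added. Their proof
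uses five definitions of accessibility between paths, and its truth lemma
has a case for each. For the second theorem these steps are repeated, over
a closure with six clauses and with four kinds of finitary canonical
relation.

Another solution is to make many copies of each world. This technique,
usually credited to Vakarelov, is known from Boolean modal logic
\cite{GP1990}; for constructions on equivalence relations see
\cite{LMR2000,BvD2024}. The closest to ours is that of Balbiani
\cite[Proposition~8]{Balbiani2025}. There a copy stores a set for each pair
of a group and an agent, and the sets of a group are added by symmetric
difference. A step must change the sum for $I$ in a prescribed way exactly
when it is not a $\rhd_I$-step. This requirement does not in general
preserve transitivity, so the construction has to be varied with the frame
class.

In this paper we prove both theorems of \cite{WA2020} with one
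construction. In each group, every member casts a \emph{vote} and holds a
\emph{card} showing a world. The sum of the votes names one member, the
\emph{speaker}, whose card must show the current world. In a step for agent
$i$, the votes of $i$ stay fixed and the cards of $i$ move along the
canonical relations. If the whole group $I$ takes part in a step, its
speaker stays the same, and so the world moves along $\rhd_I$. If some
member does not take part, that member can make itself the speaker and show
any world at all.

From the copying constructions we borrow the coordinates indexed by a group
and an agent, and the use of a sum that any one agent can reset, as in
additive secret sharing. The step we have not found in earlier completeness
proofs is to let the sum choose only \emph{who speaks}. The new relations
are then defined coordinatewise from equality and the old relations, which
is why one short argument serves for all the logics. For the transitive
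closure we use the known argument by minimal filtration
(cf.~\cite{KP1981} and \cite[Lemma~3.7]{KSZ2020}), and give it in full.
Only textbook facts about maximal consistent sets are assumed.

Section~\ref{sec:pre} fixes the logics and their axiomatizations.
Section~\ref{sec:d} gives the construction and proves strong completeness.
Section~\ref{sec:cd} applies the same construction to the logics with
transitive closure of union, and Section~\ref{sec:dis} concludes.

\section{Preliminaries}\label{sec:pre}

The languages and proof systems are those of \cite{WA2020}. Fix a countably
infinite set of propositional variables and an at most countable set
$\types$, whose elements we call \emph{agents}. An \emph{index} is a finite
nonempty subset of $\types$. The letters $I$ and $J$ range over indices.

\begin{definition}[languages]
The formulas of $\langcd$ are generated by
\[\phi ::= p \mid \neg\phi \mid (\phi\ra\phi) \mid \Box_i\phi \mid
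\Int_I\phi \mid \Union_I\phi,\]
with $p$ a variable and $i\in\types$. Those without $\Union$ form the
language $\langd$.
\end{definition}

A \emph{model} $M=(S,R,V)$ has a nonempty set $S$ of states, a relation
$R_i$ on $S$ for each agent $i$, and a set $V(p)\subseteq S$ for each
variable $p$. We write $R_I$ for $\bigcap_{i\in I}R_i$.

\begin{definition}[satisfaction]
Variables and Boolean connectives have their usual meaning. The formulas
$\Box_i\phi$, $\Int_I\phi$ and $\Union_I\phi$ are true at $s$ iff $\phi$ is
true at all successors of $s$ under, respectively, $R_i$, $R_I$ and the
transitive closure of $\bigcup_{i\in I}R_i$.
\end{definition}

Throughout, L is one of K, D, T, B, S4 and S5. In an \emph{L model}, every
$R_i$ meets the frame condition of L in the following table.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
L & frame condition & for $\Box_i$ & for $\Int_I$\\\hline
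K & none & -- & --\\
D & serial & D & --\\
T & reflexive & T & T\\
B & reflexive, symmetric & T, B & T, B\\
S4 & reflexive, transitive & T, 4 & T, 4\\
S5 & reflexive, symmetric, transitive & T, 5 & T, 5
\end{tabular}
\end{center}
The last two columns refer to these schemes for a modality $\Box$:
\begin{gather*}
\text{(D)}\ \Box\phi\ra\neg\Box\neg\phi\qquad
\text{(T)}\ \Box\phi\ra\phi\qquad
\text{(B)}\ \neg\phi\ra\Box\neg\Box\phi\\
\text{(4)}\ \Box\phi\ra\Box\Box\phi\qquad
\text{(5)}\ \neg\Box\phi\ra\Box\neg\Box\phi.
\end{gather*}
The system $\axd$, over $\langd$, has the propositional tautologies, modus
ponens, and the schemes listed for L. For each modality $\Box$ among the
$\Box_i$ and $\Int_I$, it has the scheme (K)
$\Box(\phi\ra\psi)\ra(\Box\phi\ra\Box\psi)$ and the rule (N), from $\phi$
infer $\Box\phi$. Finally, it has
\begin{description}
\item[$(\Int1)$] $\Box_i\phi\leftrightarrow\Int_{\{i\}}\phi$;
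\item[$(\Int2)$] $\Int_I\phi\ra\Int_J\phi$, for $I\subseteq J$.
\end{description}
The system $\axcd$ has the same schemes and rules over $\langcd$, together
with (K) for each $\Union_I$ and
\begin{description}
\item[$(\Union1)$] $\Union_I\phi\ra\Box_i(\phi\wedge\Union_I\phi)$, for
$i\in I$;
\item[$(\Union2)$] from $\chi\ra\bigwedge_{i\in I}\Box_i(\chi\wedge\phi)$
infer $\chi\ra\Union_I\phi$.
\end{description}

We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\ra\phi$ is a theorem for
some finite $\Gamma_0\subseteq\Gamma$. We write
$\Gamma\models_{\mathrm L}\phi$ if $\phi$ is true at every state of an L
model at which all of $\Gamma$ is true. Both systems are sound for L
models: reflexivity, symmetry and transitivity pass to intersections, and
$(\Union2)$ preserves validity by induction on the number of steps.

\begin{definition}[pseudo frames]
An \emph{L pseudo frame} $(W,\rhd)$ consists of a nonempty set $W$ and a
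relation $\rhd_I$ on $W$ for each index $I$, such that
\begin{enumerate}
\item ${\rhd_J}\subseteq{\rhd_I}$ whenever $I\subseteq J$;
\item each $\rhd_I$ meets the frame condition of L, except that for D this
is required only when $I$ is a singleton.
\end{enumerate}
\end{definition}

For either system, let $\MCS$ be the set of its maximal consistent sets. By
Lindenbaum's lemma every consistent set extends to a member of $\MCS$, so
the theorems are exactly the formulas belonging to all members. The
\emph{canonical relations} on $\MCS$ are given by $\Phi\rhd_I\Psi$ iff
$\{\phi\mid\Int_I\phi\in\Phi\}\subseteq\Psi$.

\begin{proposition}[canonicity]\label{prop:can}
For both $\axd$ and $\axcd$:
\begin{enumerate}
\item $(\MCS,\rhd)$ is an L pseudo frame.
\item For $\Phi\in\MCS$, we have $\Int_I\phi\in\Phi$ iff $\phi\in\Psi$ for
all $\Psi\in\MCS$ with $\Phi\rhd_I\Psi$. The same holds for $\Box_i\phi$,
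with $I=\{i\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The equivalence in item~2 holds for any modality with (K) and (N).
Moreover, the schemes D, T, B, 4 and 5 for such a modality make its
canonical relation serial, reflexive, symmetric, transitive and Euclidean,
respectively (see \cite[Chapter~4]{BdRV2001} or
\cite[Chapter~5]{Chellas1980}). A reflexive Euclidean relation is an
equivalence relation. Axiom $(\Int1)$ transfers item~2 to $\Box_i$ and the
scheme D to $\Int_{\{i\}}$. Axiom $(\Int2)$ gives
${\rhd_J}\subseteq{\rhd_I}$ for $I\subseteq J$.\qed
\end{proof}

\section{Logics over $\langd$}\label{sec:d}

Let $(W,\rhd)$ be any L pseudo frame whose points are sets of formulas. We
turn it into an L model, after two preparations.

First, we make each index $I$ an abelian group by fixing a bijection
between $I$ and the integers modulo $|I|$.

Second, we need a set $C\supseteq W$ of \emph{cards} in which every card
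has a $\rhd_I$-successor for every $I$. For T, B, S4 and S5 take $C=W$, as
the relations are reflexive. For K and D take $C=W\cup\{*\}$, where $*$ is
new, and extend each $\rhd_I$ by putting $c\rhd_I{*}$ for all $c\in C$.
This changes nothing between points of $W$.

\begin{definition}[voting models]\label{def:model}
A \emph{state} $s$ consists of a \emph{label} $\ell(s)\in W$ and, for every
index $I$ and every $i\in I$,
\[\vote_s(I,i)\in I\qquad\text{and}\qquad\card_s(I,i)\in C.\]
The \emph{speaker} of $I$ at $s$ is the agent $\sum_{i\in I}\vote_s(I,i)$,
the sum being taken in $I$. We require of a state that every speaker holds
the label:
\[\card_s(I,k)=\ell(s)\quad\text{whenever $k$ is the speaker of $I$ at $s$.}\]
The \emph{voting model} over $(W,\rhd)$ is
$\M=(\mathsf S,\mathsf R,\mathsf V)$, where $\mathsf S$ is the set of all
states, $\mathsf V(p)=\{s\mid p\in\ell(s)\}$, and $s\R_i t$ iff for all
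$I\ni i$,
\[\vote_s(I,i)=\vote_t(I,i)\qquad\text{and}\qquad
\card_s(I,i)\rhd_I\card_t(I,i).\]
\end{definition}

Every $w\in W$ is the label of a state: choose any votes and let all cards
be~$w$. The next lemma is the heart of both completeness proofs. Recall
that $\mathsf R_J$ denotes the actual intersection
$\bigcap_{i\in J}\mathsf R_i$.

\begin{lemma}[existence]\label{lem:ex}
For every state $s$, index $J$ and $w\in W$,
\[\ell(s)\rhd_J w\quad\text{iff}\quad
\text{there is a state $t$ with $s\R_J t$ and $\ell(t)=w$.}\]
\end{lemma}
\begin{proof}
Suppose $s\R_J t$. Then $\vote_s(J,i)=\vote_t(J,i)$ for all $i\in J$, so
$J$ has the same speaker $k\in J$ at both states. Since $s\R_k t$,
\[\ell(s)=\card_s(J,k)\rhd_J\card_t(J,k)=\ell(t).\]

Conversely, suppose $\ell(s)\rhd_J w$. To build $t$, take $w$ as the label,
keep the votes of $s$, and replace each $\card_s(I,i)$ by one of its
$\rhd_I$-successors. Then make one correction in each index $I$.
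\begin{itemize}
\item If $I\subseteq J$, give the speaker the card $w$. This too is a
$\rhd_I$-successor of its old card $\ell(s)$, because
${\rhd_J}\subseteq{\rhd_I}$.
\item Otherwise pick $k\in I\setminus J$. Give $k$ the card $w$, and change
its vote so that the votes in $I$ add up to $k$.
\end{itemize}
Every speaker now holds $w$, so $t$ is a state. In every index $I$, the
agents in $I\cap J$ have kept their votes and moved their cards along
$\rhd_I$. Hence $s\R_J t$.\qed
\end{proof}

\begin{lemma}[frame conditions]\label{lem:frame}
$\M$ is an L model.
\end{lemma}
\begin{proof}
There is no condition for K. For D, each $\ell(s)$ has a
$\rhd_{\{i\}}$-successor in $W$, so $s$ has an $\mathsf R_i$-successor by
Lemma~\ref{lem:ex}. For the other logics $C=W$, and $\mathsf R_i$ compares
a fixed set of coordinates, each by equality or by some $\rhd_I$. It is
therefore reflexive, symmetric or transitive whenever all the $\rhd_I$
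are.\qed
\end{proof}

For the rest of this section, let $\M$ be the voting model over the
canonical pseudo frame $(\MCS,\rhd)$ of $\axd$.

\begin{lemma}[truth]\label{lem:truth}
For all $\phi\in\langd$ and all states $s$: $\M,s\models\phi$ iff
$\phi\in\ell(s)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables are covered by the definition of
$\mathsf V$, and Boolean connectives by maximal consistency. Next,
\[\begin{array}{c@{\ }l@{\quad}l}
&\M,s\models\Int_I\psi\\
\Leftrightarrow&\psi\in\ell(t)\text{ for all $t$ with }s\R_I t
&\text{(induction hypothesis)}\\
\Leftrightarrow&\psi\in\Psi\text{ for all $\Psi\in\MCS$ with }
\ell(s)\rhd_I\Psi&\text{(Lemma~\ref{lem:ex})}\\
\Leftrightarrow&\Int_I\psi\in\ell(s)&\text{(Proposition~\ref{prop:can}.2).}
\end{array}\]
The same chain with $I=\{i\}$ deals with $\Box_i\psi$.\qed
\end{proof}

\begin{theorem}[strong completeness]\label{thm:strong}
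Let L be K, D, T, B, S4 or S5, and let $\Gamma\cup\{\phi\}\subseteq\langd$.
If $\Gamma\models_{\mathrm L}\phi$, then $\Gamma\vdash\phi$ in $\axd$.
\end{theorem}
\begin{proof}
If $\Gamma\nvdash\phi$, some $\Phi\in\MCS$ includes
$\Gamma\cup\{\neg\phi\}$. By Lemma~\ref{lem:truth}, a state with label
$\Phi$ satisfies $\Gamma$ and falsifies $\phi$. By Lemma~\ref{lem:frame} it
is a state of an L model.\qed
\end{proof}

\section{Logics over $\langcd$}\label{sec:cd}

In this section $\MCS$, $\rhd$ and $\vdash$ refer to $\axcd$. To apply the
rule $(\Union2)$ we shall describe a set of labels by a formula, so we want
only finitely many labels. Fix $\alpha\in\langcd$ and let $\Sigma$ be the
set of its subformulas. Put $[\Phi]=\Phi\cap\Sigma$ and
$W=\{[\Phi]\mid\Phi\in\MCS\}$.

\begin{definition}[filtered relations]
Let ${\step_I}=\{([\Phi],[\Psi])\mid\Phi,\Psi\in\MCS,\ \Phi\rhd_I\Psi\}$.
The relation $\frel_I$ on $W$ is the transitive closure of $\step_I$ if L
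is S4 or S5, and is $\step_I$ itself otherwise.
\end{definition}

\begin{proposition}[filtration]\label{prop:fil}
The following hold, where $A$ and $B$ range over $W$.
\begin{enumerate}
\item $(W,\frel)$ is an L pseudo frame.
\item For $\Int_I\phi\in\Sigma$, we have $\Int_I\phi\in A$ iff $\phi\in B$
for all $B$ with $A\frel_I B$. The same holds for $\Box_i\phi\in\Sigma$,
with $I=\{i\}$.
\item If $\Union_I\phi\in A$, $i\in I$ and $A\frel_{\{i\}}B$, then
$\phi\in B$ and $\Union_I\phi\in B$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Taking images under a surjection preserves inclusions between
relations, seriality, reflexivity and symmetry. So does taking transitive
closures, which also supplies transitivity where it is required.

(2) If $\Int_I\phi\notin A=[\Phi]$, Proposition~\ref{prop:can}.2 gives
$\Psi$ with $\Phi\rhd_I\Psi$ and $\phi\notin\Psi$; take $B=[\Psi]$.
Conversely, let $\Int_I\phi\in A$, and let $A\step_I B$ be witnessed by
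$\Phi\rhd_I\Psi$. Then $\phi\in\Psi\cap\Sigma=B$. For S4 and S5, every
$\rhd_I$-successor of $\Psi$ is one of $\Phi$, so
Proposition~\ref{prop:can}.2 also gives $\Int_I\phi\in B$, and the argument
can be repeated along a $\step_I$-chain. The proof for $\Box_i\phi$ is
identical.

(3) Let $A\step_{\{i\}}B$ be witnessed by $\Phi\rhd_{\{i\}}\Psi$. By
$(\Union1)$, $\Box_i(\phi\wedge\Union_I\phi)\in\Phi$. Hence $\phi$ and
$\Union_I\phi$ lie in $\Psi\cap\Sigma=B$. This argument too can be repeated
along a chain.\qed
\end{proof}

Now let $\M$ be the voting model over $(W,\frel)$. Lemmas~\ref{lem:ex}
and~\ref{lem:frame} apply to it as they stand.

\begin{lemma}[truth]\label{lem:truth2}
For all $\phi\in\Sigma$ and all states $s$: $\M,s\models\phi$ iff
$\phi\in\ell(s)$.
\end{lemma}
\begin{proof}
Since $\Sigma$ is closed under subformulas, the induction of
Lemma~\ref{lem:truth} applies, with Proposition~\ref{prop:fil}.2 in place
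of Proposition~\ref{prop:can}.2. The only new case is $\phi=\Union_I\psi$.

Suppose $\phi\in\ell(s)$. If $s\R_i t$ with $i\in I$, then
$\ell(s)\frel_{\{i\}}\ell(t)$ by Lemma~\ref{lem:ex}, so
$\psi,\phi\in\ell(t)$ by Proposition~\ref{prop:fil}.3. By iteration, $\psi$
is in the label of every state reached from $s$ in one or more such steps.
The induction hypothesis gives $\M,s\models\phi$.

For the converse, consider the finite set
$X=\{\ell(u)\mid\M,u\models\phi\}$ and the formula
\[\chi=\bigvee_{A\in X}\Bigl(\bigwedge_{\theta\in A}\theta\wedge
\bigwedge_{\theta\in\Sigma\setminus A}\neg\theta\Bigr).\]
For every $\Phi\in\MCS$ we have $\chi\in\Phi$ iff $[\Phi]\in X$.

Let $\Phi,\Psi\in\MCS$ with $\chi\in\Phi$ and $\Phi\rhd_{\{i\}}\Psi$, where
$i\in I$. Choose $u$ with $\ell(u)=[\Phi]$ and $\M,u\models\phi$. As
$[\Phi]\frel_{\{i\}}[\Psi]$, Lemma~\ref{lem:ex} gives a state $t$ with
$u\R_i t$ and $\ell(t)=[\Psi]$. By the meaning of $\Union_I$, both $\phi$
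and $\psi$ are true at $t$. The former gives $\chi\in\Psi$, and the latter
gives $\psi\in\Psi$ by the induction hypothesis. By
Proposition~\ref{prop:can}.2, then, every member of $\MCS$ that contains
$\chi$ contains $\Box_i(\chi\wedge\psi)$ for all $i\in I$. Thus
\[\vdash\chi\ra\bigwedge_{i\in I}\Box_i(\chi\wedge\psi),\]
and $(\Union2)$ yields $\vdash\chi\ra\phi$. Finally, if $\M,s\models\phi$
and $\ell(s)=[\Phi]$, then $\chi\in\Phi$, and so
$\phi\in\Phi\cap\Sigma=\ell(s)$.\qed
\end{proof}

\begin{theorem}[weak completeness]\label{thm:weak}
Let L be K, D, T, B, S4 or S5, and let $\alpha\in\langcd$. If
$\models_{\mathrm L}\alpha$, then $\vdash\alpha$ in $\axcd$.
\end{theorem}
\begin{proof}
If $\nvdash\alpha$, some $\Phi\in\MCS$ omits $\alpha$. By
Lemmas~\ref{lem:frame} and~\ref{lem:truth2}, $\M$ is an L model in which
$\alpha$ is false at any state with label $[\Phi]$.\qed
\end{proof}

\begin{corollary}[finite models]
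For each of the six choices of L, a formula of $\langcd$, and in particular
of $\langd$, that fails in some L model fails in a finite L model.
\end{corollary}
\begin{proof}
Restrict $\types$ to the finitely many agents occurring in the formula. The
formula still fails in an L model, so by soundness it is unprovable. There
are now finitely many indices and cards, so the countermodel in the proof
of Theorem~\ref{thm:weak} is finite. Give each remaining agent the identity
relation.\qed
\end{proof}

\section{Discussion}\label{sec:dis}

Theorems~\ref{thm:strong} and~\ref{thm:weak} are the two completeness
theorems of \cite{WA2020}, for the same axiomatizations and with countably
many agents allowed. The difficulty caused by intersection is confined to
Definition~\ref{def:model} and Lemma~\ref{lem:ex}, which are shared by all
twelve logics. In building the models, the choice of logic calls for just
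two adjustments: an extra card for K and D, and the usual transitive
closure in the filtration for S4 and S5. No paths have to be compared, and
subformulas replace the Fischer--Ladner-style closure. The finite model
property, which a model of all paths does not directly provide, needs no
further construction.

The one feature of the pseudo frame that we had to arrange is that every
card can move. The extra card achieves this, but in general it destroys
symmetry and Euclidicity. Logics that have one of these conditions without
reflexivity, such as KB and KD45, would therefore need a modification, and
we make no claim about them here.

\end{document}
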